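# Test sets of nearly optimal size for K-matrices in every dimension

Claude

*Autonomous unpublished manuscript*

A real $n\times n$ matrix $M$ is a K-matrix (or $Q_0$-matrix) if the linear complementarity problem $(q,M)$ is solvable whenever it is feasible. Fredricksen, Watson and Murty characterized these matrices by a finite test set of vectors $q$ for $n<4$. Here a test set is given for every $n\ge2$. It has fewer than $2^{n^2+4n}$ members, whose entries are explicit polynomials in $M$ of degree at most $n^2$. This size is shown to be nearly optimal for large $n$. A test set drawn from a fixed list of rational formulas needs $2^{n^2-n\log_2n-O(n)}$ formulas, whatever their degrees and however they are selected. A polynomial test set of degree $2^{O(n)}$ needs $2^{n^2-O(n)}$ members. Under the Strong Exponential Time Hypothesis, the coefficient of $n^2$ is also optimal for the running time of any recognition algorithm. The lower bounds hold for Q-matrices as well.

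*Key words:* Linear complementarity problem, K-matrix, $Q_0$-matrix, Q-matrix, test set, lower bound.

## 1. Introduction

Write $E^n$ for real $n$-space and $E^{m\times n}$ for the real $m\times n$ matrices. A matrix $M$ has columns $M_j$ and rows $M_{i\cdot}$, and $M_{\cdot J}$ is formed by the columns with indices in $J$. The identity matrix is $I$, and $e$ is a vector of ones. For $M\in E^{n\times n}$ and $q\in E^n$, the linear complementarity problem $(q,M)$ asks for a vector $z$, called a solution, with

$$w=q+Mz\ge0,\qquad z\ge0,\qquad w^Tz=0. \tag{LCP}$$

Call $q$ *feasible* if the two inequalities can be met, and *covered* if a solution exists. Let $C(A)=\{Ay\mid y\ge0\}$ and $G=(I\mid -M)$. The feasible vectors form $C(G)$. The covered vectors form the union of the *complementary cones* $C(A)$, where $A_j\in\{I_j,-M_j\}$ for each $j$. The matrix $M$ is a *K-matrix* if all feasible vectors are covered, and a *Q-matrix* if all vectors are covered.

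Murty [13] and Tamir [16] showed that unique solvability for every $q$ can be checked on $O(n)$ particular vectors. Fredricksen, Watson and Murty [6] asked for two kinds of analogous characterization of K-matrices: one by algebraic conditions on $M$, and one by a test set. A *test set* assigns to every $M\in E^{n\times n}$ a finite set $\Gamma(M)$ such that $M$ is a K-matrix iff every feasible member of $\Gamma(M)$ is covered. They found test sets for $n=2$ and, in their main theorem [6, Theorem 9], for $n=3$. Higher dimensions were left open.

Other work treats special classes or gives algorithms. Doverspike and Lemke [5] characterized K-matrices under nondegeneracy and further restrictions, and Aganagić and Cottle [2] did so for matrices with nonnegative principal minors. Ghorbal and Kozaily [8] characterized Q-matrices of order three. Gale's procedure [1], adapted to K-matrices in [6], examines up to $n^{2^n}$ linear systems. Better algorithms for Q-matrices are due to Naiman and Stone [14] and De Loera and Morris [4]. A running time of the form $2^{O(n^2)}$ also follows from listing the cells of a hyperplane arrangement. For the related piecewise linear maps computed by ReLU networks, surjectivity is $\Pi_2^p$-complete [18], and conditional running time bounds are proved in [7].

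The present paper gives a test set in every dimension and determines, to within lower order terms in the exponent, how large such a set must be. The test set has fewer than $2^{n^2+4n}$ polynomial members. Its construction is elementary and amounts to listing the possible vertices of systems like Gale's. Most of the work lies in three lower bounds, of which the first two are unconditional and hold for all large $n$.

First, a test set given by rational formulas needs at least $2^{n^2-n\log_2n-72n}$ of them, even if their degrees are unrestricted and arbitrary case distinctions are allowed. Second, a test set of $T$ polynomial vectors of degree at most $D$, where $D\ge1$, has $TD\ge2^{n^2-52n}$. The same proof shows that the least total degree of a characterization by signs of polynomials is $2^{n^2+O(n)}$. Third, if the Strong Exponential Time Hypothesis holds, no algorithm recognizes rational K-matrices in time $2^{(1-\varepsilon)n^2}$ times a polynomial in the input length, for any $\varepsilon>0$.

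These bounds are asymptotic. For $n=3$ the test set of [6] is much smaller than the one given here. For unrestricted degree, a gap of order $n\log n$ remains in the exponent.

Section 2 contains the test set. Section 3 shows how to prescribe the uncovered vectors of a matrix with few extra dimensions. Section 4 contains the unconditional lower bounds, and Section 5 treats running time.

Below, $D_\sigma$ is the diagonal matrix with diagonal $\sigma$.

## 2. $n$-dimensional theorems

**Definition.** A *wall* is a set $F$ of $n-1$ column indices of $G$ that contains at most one index from each pair $\{j,n+j\}$. Its linear form is $h_F(q)=\det(G_{\cdot F}\mid q)$.

There are $n2^{n-1}$ walls. Fix an ordering of them. Choose an integer $k$ with $2\le k\le n$, a set $J$ of $k$ column indices of $G$, walls $F_1<\dots<F_k$, and $s\in\{-1,1\}^k$. Let $H$ be the $k\times k$ matrix with entries $h_{F_i}(G_j)$, $j\in J$. Let $\Gamma_n(M)$ consist of the vectors

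$$G_{\cdot J}\,\operatorname{adj}(H)\,s \tag{1}$$

obtained from all such choices.

**Theorem 1.** *Let $n\ge2$. A matrix $M\in E^{n\times n}$ is a K-matrix iff every feasible member of $\Gamma_n(M)$ is covered. There are fewer than $2^{n^2+4n}$ vectors (1), and their entries are integer polynomials in $M$ of degree at most $n^2$.*

**Proof.** The entries of $H$ have degree at most $n$, so (1) has degree at most $n(n-1)+1$. Since $n^k/k!\le3^n$, the number of choices is at most

$$\sum_{k=2}^n\binom{2n}{k}\frac{(n2^n)^k}{k!}\le12^n2^{n^2}.$$

Necessity is clear. For sufficiency, suppose that $M$ is not a K-matrix. Call a wall *proper* if its form is not identically zero. The cone $C(G)$ is the closure of its interior, and the covered set is closed. Hence some feasible uncovered $q^0$ has $h_F(q^0)\ne0$ for all proper walls. Let $s_F$ be the sign of $h_F(q^0)$. We claim that a vector $q$ with the same signs lies in no complementary cone $C(A)$.

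*Case 1. $A$ is nonsingular.* By Cramer's rule, each entry of $A^{-1}q$ is a fixed multiple of the form of a proper wall. So $A^{-1}q$ and $A^{-1}q^0$ have the same signs, and $q\notin C(A)$.

*Case 2. $A$ is singular.* A linear dependence among its columns must involve a column $-M_j$. Replacing that column by $I_j$ does not shrink the column space. Repeat until the matrix is nonsingular. The $n-1$ columns left unchanged in the last step form a proper wall whose span contains $C(A)$. Thus $q\notin C(A)$.

The polyhedron

$$\{y\in E^{2n}\mid y\ge0,\ s_Fh_F(Gy)\ge1\text{ for all proper }F\}$$

is nonempty and contains no line, so it has a vertex $y$. By the claim, $Gy$ is uncovered. The support $J$ of $y$ therefore has size $k\ge2$. As $y$ is a vertex, there are $k$ tight wall constraints whose matrix $H$ is nonsingular. This matrix factors through $E^n$, so $k\le n$. The tight constraints read $Hy_J=s$ for a sign vector $s$. One of the choices $\pm s$ in (1) now gives $|\det H|\,Gy$, which is feasible and uncovered. □

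The proof remains valid if the entries of $\operatorname{adj}(H)s$ are replaced by their absolute values. All test vectors are then feasible, as in [6]. Applying Theorem 1 to each principal submatrix characterizes the completely K-matrices of every order.

**Definition.** A *sign description* is a finite list of polynomials in the entries of $M$ whose signs determine whether $M$ is a K-matrix. Its *weight* is the sum of their degrees.

By Carathéodory's theorem and Cramer's rule, the signs of the $n\times n$ minors of $(G\mid q)$ determine whether $q$ is feasible and whether it is covered. There are at most $4^n$ such minors. A test set of $T$ polynomial vectors of degree at most $D$ therefore yields a sign description of weight at most

$$4^n(n+D)T. \tag{2}$$

In particular, Theorem 1 yields one of weight at most $2^{n^2+O(n)}$.

## 3. Embedding theorems

An extra dimension costs about $2n$ in the exponent of a bound near $2^{n^2}$. The constructions of this section spend one extra dimension per linear inequality, and eight more in all. The last column in the next theorem plays a part similar to Lemke's artificial variable [12].

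**Theorem 2.** *Let $N\in E^{m\times m}$ have diagonal entries $-1$ and all entries at least $-1$. Let $L\in E^{k\times m}$, $k\ge1$, have entries of absolute value at most $\gamma$, where $\gamma>0$. Put*

$$M=\begin{bmatrix}N&0&2e\\ L&0&4\gamma e\\ e^T&e^T&-1\end{bmatrix},\qquad q=\begin{bmatrix}p\\ r\\ -\eta\end{bmatrix}.$$

*Then every $q$ is feasible, and the following hold.*

*(a) If $q$ is uncovered, then $p>0$, and $(p,N)$ has no solution $x$ with $Lx\ge0$ and $e^Tx\ge\frac32\min_jp_j$.*

*(b) If $p>0$ and $(p,N)$ has no nonzero solution with $Lx\ge0$, then $q$ is uncovered for some $r$ and $\eta$.*

**Proof.** Write $z=(x,y,u)$. The three parts of $q+Mz$ are

$$w=p+Nx+2ue,\qquad w'=r+Lx+4\gamma ue,\qquad w''=e^Tx+e^Ty-\eta-u.$$

Taking $x=0$, $u=1$ and $y\ge0$ with $e^Ty=2$ gives $Mz>0$. So every $q$ is feasible.

(a) Let $u_0\ge0$ be least such that $p'=p+2u_0e$, $r'=r+4\gamma u_0e$ and $\eta'=\eta+u_0$ are all nonnegative. Let $\mu=p'_j$ be the least entry of $p'$.

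*Case 1. $\eta'=0$.* Then $(0,0,u_0)$ is a solution.

*Case 2. $r'_l=0$ for some $l$.* Then $(0,\eta'I_l,u_0)$ is a solution.

*Case 3. $\mu\le\frac23\eta'$.* Put $u'=\eta'-\mu\ge\mu/2$, and take $x=(\mu+2u')I_j$, $y=0$, $u=u_0+u'$. Then $w_j=w''=0$ and $w\ge p'-\mu e\ge0$. Also $w'\ge0$, because $x_j\le4u'$. This is a solution.

*Case 4. None of the above holds.* Then $p'$, $r'$ and $\eta'$ are positive, so $u_0=0$. Thus $p>0$, $r>0$ and $\frac32\mu>\eta$. A vector $x$ as in (a) would give the solution $(x,0,0)$.

(b) Since $p>0$, the nonzero solutions of $(p,N)$ form a finite union of polyhedra. Their images under $L$ are polyhedra disjoint from the nonnegative orthant, hence at positive distance from it. So for some $\delta>0$, no nonzero solution has $Lx\ge-\delta e$.

Take $r=\delta e$ and $0<\eta<\min_jp_j$, and suppose that $(x,y,u)$ is a solution. If $u=0$, then $x=0$ by the choice of $\delta$. If $u>0$, then $e^Tx\le\eta+u$, so $w\ge p+(u-\eta)e>0$ and again $x=0$. In either case $w'>0$, so $y=0$ and $w''<0$, a contradiction. □

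**Definition.** Let $N\in E^{m\times m}$, $A\in E^{k\times m}$, $A_0\in E^k$ and $\tau>1$, and let $\Omega$ be the open box $(\tau^{-2},\tau^2)^m$. A solution $x$ of $(p,N)$ is *accepting* if $Ax+A_0\ge0$. A point $p\in\Omega$ is *rejected* if it has no accepting solution.

**Theorem 3.** *Let $N$ have diagonal entries $-1$ and other entries at least $-1/16$. Let $\gamma\ge3$. Suppose that the entries of $A$ and $A_0$ have absolute value at most $\gamma/3$, and that $\frac12\le e^Tx\le\gamma/3$ for every accepting solution at a point of $\Omega$. Then there is a matrix $M$ of order $m+k+8$ with these properties.*

*(a) Every $q$ is feasible.*

*(b) Every uncovered $q$ has $q_{m+1}>0$, and $q\mapsto(q_1,\dots,q_m)/q_{m+1}$ maps the uncovered vectors onto the rejected points.*

*(c) For fixed $\tau$ and $\gamma$, the matrix $M$ is an affine function of $(N,A,A_0)$. For rational data it is computable in polynomial time.*

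*In particular, $M$ is a K-matrix iff it is a Q-matrix iff no point is rejected.*

**Proof.** Let $\beta=3/4$ and $\rho=(\tau+\beta)/(1+\beta\tau)$, so that $1<\rho<4/3$. Adjoin variables $x_0,g,g'$, and put $X=e^Tx$, $Y=X+x_0$, $Z=g+g'$. Consider the complementarity problem of order $m+3$ with rows

$$\begin{aligned}w&=p+Nx+\beta Ze,& w_0&=p_0-x_0+\beta Z,\\ w_g&=p_g-g+\beta Y,& w_{g'}&=p_{g'}-g'+\beta Y,\end{aligned} \tag{3}$$

and the $k+4$ homogeneous inequalities

$$\begin{gathered}X-\rho g+\gamma x_0\ge0,\qquad g-\rho x_0+\gamma(X+g')\ge0,\\ x_0-\rho g'+\gamma X\ge0,\qquad g'-\rho X+\gamma(x_0+g)\ge0,\\ Ax+A_0x_0+\gamma Ze\ge0.\end{gathered} \tag{4}$$

Let $M$ be the matrix of Theorem 2 for (3) and (4). Then (a) and (c) hold. For (b), fix a positive right-hand side in (3). We determine which nonzero solutions satisfy (4).

*Case 1. $Y=0$.* Then $Z>0$, and the first or third inequality fails.

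*Case 2. $Z=0$.* If $x_0=0$, the fourth inequality fails. Otherwise $x_0=p_0$, and $x/p_0$ solves $(p/p_0,N)$. The last line of (4) says that this solution is accepting. Conversely, suppose that $p/p_0\in\Omega$ has an accepting solution $x/p_0$, and put $x_0=p_0$. Then $x_0/2\le X\le\gamma x_0/3$, so all of (4) holds. The variables have sum at least $\frac32p_0$.

*Case 3. $Y>0$ and $Z>0$.* A positive member of $\{g,g'\}$ exceeds $\beta Y$. Each positive member of $\{x_0,\dots,x_m\}$ therefore exceeds $\beta Z-Y/16>Y/2$. So there is just one such member, and its row gives $Y>\beta Z$. If $g$ and $g'$ were both positive, then $Z>2\beta Y>\frac98Z$, which is impossible. Thus exactly two variables are positive, one from each group.

Conversely, take such a pair, with right-hand sides $a$ and $a'$. The values

$$\frac{a+\beta a'}{1-\beta^2},\qquad\frac{a'+\beta a}{1-\beta^2}$$

solve (3), the other rows being positive because $\beta^2>1/16$. Their sum exceeds $a+a'$. Their ratio lies between $3/4$ and $4/3$, and it is at least $\rho$ iff $a\ge\tau a'$.

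Let $j\ge1$. For the pairs $(x_j,g)$, $(g,x_0)$, $(x_0,g')$ and $(g',x_j)$, the first, second, third and fourth inequality of (4), respectively, says that this ratio is at least $\rho$. The remaining inequalities follow from the bounds on the ratio and the choice of $\gamma$. Hence no pair satisfies (4) iff

$$p_j<\tau p_g,\quad p_g<\tau p_0,\quad p_0<\tau p_{g'},\quad p_{g'}<\tau p_j\qquad(1\le j\le m). \tag{5}$$

Now let $q$ be uncovered. By Theorem 2(a), its first $m+3$ entries are positive, and by Case 3 they satisfy (5). Hence $p/p_0\in\Omega$, and by Case 2 this point is rejected.

Conversely, let $p\in\Omega$ be rejected. Put $p_0=1$, and choose $p_g\in(\max_jp_j/\tau,\ \tau)$ and $p_{g'}\in(1/\tau,\ \tau\min_jp_j)$. Then (5) holds, no nonzero solution of (3) satisfies (4), and Theorem 2(b) applies. □

Every application below uses the following standard encoding of alternatives. Assume $\tau^2\le4/3$. Let $N$ have *mode variables* $s_\mu$, whose rows are rows of $-I$. Write $r_\mu$ for their right-hand sides, and keep $x,p$ for the other variables and their right-hand sides. On $\Omega$ we have $s_\mu\in\{0,r_\mu\}$ and $3/4<r_\mu<4/3$. We always include the two inequalities

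$$\tfrac12\le\sum_\mu s_\mu\le\tfrac32 .$$

They hold iff exactly one $s_\mu$ is positive, and the solution is then *in mode* $\mu$. To *impose* an affine inequality $\varphi(x)\ge0$ *in mode* $\mu$ is to include

$$\varphi(x)+W\sum_{\nu\ne\mu}s_\nu\ge0 .$$

The solutions will always be bounded. For large $W$ this inequality is then vacuous in the other modes, and for large $\gamma$ the bounds required in Theorem 3 hold. Repeating an inequality raises the order of $M$ by one without changing the rejected set.

## 4. Lower bound theorems

Let $d=3b$, and divide $\{1,\dots,d\}$ into blocks $J_1,J_2,J_3$ of size $b$. Let $a(i)$ be the number of the block containing $i$. For a $d\times d$ matrix $\Sigma$ of zeros and ones, let $\sigma^i$ be its $i$th row, written as a column. Consider two conditions.

(G1) For each $a$, the restrictions of the $\sigma^i$, $i\in J_a$, to the coordinates outside $J_a$ are nonzero and affinely independent. They are the only 0–1 points in their affine hull.

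(G2) $\Sigma$ is nonsingular, and $\Sigma^{-1}e$ has no zero entry.

We need two published results. Odlyzko [15] proved that the span of $k$ independent uniform vectors in $\{-1,1\}^m$ contains a sign vector other than these and their negatives with probability $4\binom k3(3/4)^m+O((7/10)^m)$, uniformly for $k\le m-10m/\log m$. Kahn, Komlós and Szemerédi [11] proved that the probability $P_m$ that a uniform $m\times m$ sign matrix is singular is less than $(1-\varepsilon_0)^m$, for a constant $\varepsilon_0>0$. Our use of the first result follows Zuev's count of threshold functions [17].

**Theorem 4.** *For large $b$, at least half of all $\Sigma$ satisfy (G1) and (G2).*

**Proof.** Choose $\Sigma$ uniformly, and convert the restrictions in (G1) to sign vectors by $\sigma\mapsto2\sigma-e$. A subspace of dimension $j$ contains at most $2^j$ sign vectors. So, with probability tending to one, the $b$ vectors of a block are linearly independent and differ from $-e$. Their negatives then lie outside their affine hull. Odlyzko's theorem now shows that (G1) holds with probability tending to one.

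By the usual normalization of signs, $\Sigma$ is singular with probability $P_{d+1}$. After a given column is replaced by $e$, it is singular with probability $P_d$. By Cramer's rule, (G2) fails with probability at most $P_{d+1}+dP_d\to0$. □

Some restriction on test sets is needed for a lower bound, since one could otherwise pick a single feasible uncovered vector whenever there is one. The following restriction is mild.

**Definition.** A test set $\Gamma$ has *at most $T$ branches* if the following holds for any two linear forms $\alpha,\beta$ on $E^n$. There are finitely many polynomials $R_\nu(M,y)$, whose degrees in the single variable $y$ have sum at most $T$. Whenever $q\in\Gamma(M)$ and $\beta(q)\ne0$, the number $\alpha(q)/\beta(q)$ is a root of some $R_\nu(M,\cdot)$ that is not the zero polynomial.

Suppose that $\Gamma(M)$ is selected, by any rule at all, from the values of $T$ fixed rational formulas $t_\nu(M)/g_\nu(M)$. Here $t_\nu$ is a polynomial vector and $g_\nu$ is a polynomial. Then $\Gamma$ has at most $T$ branches, as $R_\nu=y\beta(t_\nu)-\alpha(t_\nu)$ shows. The definition also admits roots of equations of higher degree in $y$. It does not limit degrees in $M$.

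**Theorem 5.** *For large $n$, a test set for K-matrices of order $n$ with at most $T$ branches satisfies*

$$T\ge2^{\,n^2-n\log_2n-72n}.$$

**Proof.** We construct one affine family of matrices in which the rejected set shrinks, as a parameter $\delta$ tends to zero, toward many different rational functions of the other parameters.

Take $N=-I$, with $x\in E^d$ and six modes $(a,\pm)$, $a=1,2,3$. In every mode the solutions are $x=D_\sigma p$, $\sigma\in\{0,1\}^d$. In mode $(a,\pm)$ impose

$$-1\le f_a(x)\le1,\qquad\pm(c_a^Tx-1)\ge\delta .$$

Here $f_a$ is affine and $c_a\in E^d$. Let $\pi$ be the list of coefficients of all $f_a$ and $c_a$. There are 20 inequalities, so the construction of Theorem 3 gives a matrix $M(\pi,\delta)$ of order $d+34$. Take the largest $d=3b$ with $d+34\le n$, and repeat inequalities to reach order $n$.

Let $\Sigma$ satisfy (G1) and (G2). By (G1), the $\sigma^i$, $i\in J_a$, are the only 0–1 points in their affine hull. Choose $f_a$ to vanish on them and to have absolute value at least 2 at the other 0–1 points. Put $c_a=\Sigma^{-1}e$ for each $a$, and call this parameter list $\pi^\Sigma$. At $\pi^\Sigma$, the linear system

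$$c_{a(i)}^TD_{\sigma^i}p=1\qquad(1\le i\le d) \tag{6}$$

is nonsingular by (G2), and its solution is $e$. It therefore defines a vector $p^\Sigma(\pi)$ of rational functions.

There are finitely many $\Sigma$. Fix $\tau$ so near 1 that $|f_a(D_\sigma p)-f_a(\sigma)|<1/2$ on the closure of $\Omega$, for all the functions $f_a$ just chosen and all $\sigma$. Each $\pi^\Sigma$ then has a bounded open neighborhood $U_\Sigma$ with three properties. The system (6) is nonsingular there. Its solution lies in $(\tau^{-2},\tau^2)^d$. On $\Omega$, the condition $|f_a(D_\sigma p)|\le1$ holds exactly for $\sigma=\sigma^i$, $i\in J_a$.

Fix $W$ and $\gamma$ large enough for all these neighborhoods and all $0<\delta<1$. For $\pi\in U_\Sigma$, a point $(p,r)\in\Omega$ is rejected iff

$$|c_{a(i)}^TD_{\sigma^i}p-1|<\delta\qquad(1\le i\le d).$$

So $M(\pi,\delta)$ is not a K-matrix, and the $p$-parts of its rejected points tend to $p^\Sigma(\pi)$ as $\delta\to0$.

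Next we count the functions $p^\Sigma$. Suppose that $p^\Sigma=p^{\Sigma'}$, and let $\sigma'$ be a row of $\Sigma'$ with index in $J_a$. Then $c_a^TD_{\sigma'}p^\Sigma(\pi)=1$ identically. Start at $\pi^\Sigma$, and vary $c_a$ slightly subject to $c_a^T\sigma^i=1$, $i\in J_a$. The solution of (6) stays at $e$, so $c_a^T\sigma'=1$ for all such $c_a$. Hence $\sigma'$ is an affine combination of these $\sigma^i$, and so is one of them. Thus $\Sigma'$ arises from $\Sigma$ by permuting rows within blocks. By Theorem 4, the number of distinct functions is at least

$$2^{d^2-1}/(b!)^3\ge2^{d^2-d\log_2d}.$$

Choose a linear form $\alpha$ on $E^d$ for which the corresponding functions $\alpha(p^\Sigma)$ remain distinct.

Take the polynomials $R_\nu$ for the ratio $\alpha(q_1,\dots,q_d)/q_{d+7}$. Substitute $M(\pi,\delta)$, discard those that become identically zero, and multiply the rest. Divide by the largest possible power of $\delta$. The result is a polynomial $R(\pi,\delta,y)$ of degree at most $T$ in $y$, with $R(\pi,0,y)\not\equiv0$.

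Let $\pi\in U_\Sigma$ and $0<\delta<1$. The test set of $M(\pi,\delta)$ contains an uncovered vector. Its ratio $y_\delta$ satisfies $R(\pi,\delta,y_\delta)=0$, and $y_\delta\to\alpha(p^\Sigma(\pi))$ by Theorem 3(b). Therefore

$$R(\pi,0,\alpha(p^\Sigma(\pi)))=0$$

on $U_\Sigma$, and hence identically. Each $\alpha(p^\Sigma)$ is thus a root of the same nonzero polynomial over the field of rational functions of $\pi$. It follows that $T\ge2^{d^2-d\log_2d}$. Since $n-36\le d\le n$, the theorem follows. □

When degrees are counted, the term $n\log_2n$ can be removed. The proof counts boundary hypersurfaces, a familiar method in lower bounds for quantifier elimination (compare [3]). The gain comes from tying the $i$th row of $\Sigma$ to the $i$th complementary pair, so that the order of the rows matters.

**Theorem 6.** *For large $n$, every sign description of the K-matrices of order $n$ has weight at least $2^{n^2-49n}$. A test set of $T$ polynomial vectors of degree at most $D$, where $D\ge1$, satisfies $TD\ge2^{n^2-52n}$.*

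**Proof.** The second statement follows from the first and (2). For the first, let $\Sigma$ range over the matrices with zero diagonal that satisfy (G1). That condition does not involve the diagonal, so there are at least $2^{d^2-d-1}$ of them.

*The family.* Use four modes $0,1,2,3$. Let $\chi^0=0$, and for $a\ge1$ let $\chi^a$ be the indicator vector of the complement of $J_a$. The rows of the problem for $x\in E^d$ are

$$w=p-x+Bx+\Lambda\sum_as_a\chi^a,$$

where $B$ has zero diagonal and $\Lambda>0$. In mode $a\ge1$ impose $-1\le f_a(x)\le1$, with $f_a$ affine. In mode 0 impose $d-\frac12\le e^Tx\le t$. Let $\pi=(B,f_1,f_2,f_3)$. The construction of Theorem 3 gives a matrix $M(\pi,t)$ of order $d+22$. Take the largest $d=3b$ with $d+22\le n$, and pad as before.

For small $B$, put

$$v^{a,\sigma}=(I-BD_\sigma)^{-1}(p+\Lambda r_a\chi^a).$$

Writing $v=w+x$ shows that the solutions in mode $a$ are the vectors $x=D_\sigma v^{a,\sigma}$ with $\sigma\in\{0,1\}^d$ and $v^{a,\sigma}\ge0$.

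*Parameters for $\Sigma$.* Let $\nu_i$ be the number of ones of $\sigma^i$ outside $J_{a(i)}$. Put $\hat B_{ij}=0$ if $a(i)=a(j)$. Otherwise put $\hat B_{ij}=-1/\nu_i$ if $\sigma^i_j=1$, and $\hat B_{ij}=1$ if $\sigma^i_j=0$. The function

$$\varphi_i(\sigma)=1+\hat B_{i\cdot}\sigma$$

is nonnegative on 0–1 vectors. It vanishes iff $\sigma$ agrees with $\sigma^i$ outside $J_{a(i)}$. Take $B=\hat B/(\tau^2\Lambda)$, so that

$$v^{a,\sigma}=p+\Lambda r_a\chi^a+\tau^{-2}r_a\hat BD_\sigma\chi^a+O(1/\Lambda). \tag{7}$$

For $a\ge1$, let $S_a$ divide the coordinates outside $J_a$ by $\Lambda$. Let $\tau\to1$ and $\Lambda\to\infty$. Uniformly on the closure of $\Omega$, the vector $S_av^{a,\sigma}$ tends to the vector $\hat v^\sigma$ with entries $\varphi_i(\sigma)$ in $J_a$ and entries 1 elsewhere.

Put $\hat x^\sigma=D_\sigma\hat v^\sigma$, which agrees with $\sigma$ outside $J_a$. By (G1), $\hat x^\sigma$ lies in the affine hull of the $\hat x^{\sigma^i}$, $i\in J_a$, only if it equals one of them. We have $\varphi_i(\sigma^i)=0$, and $\varphi_j(\sigma^i)>0$ for the other $j\in J_a$. So $\hat x^\sigma=\hat x^{\sigma^i}$ iff $\sigma\in\{\sigma^i,\sigma^i+I_i\}$. Choose an affine function $\hat f_a$ that vanishes on this hull and has absolute value at least 2 at the remaining $\hat x^\sigma$. Take $f_a(x)=\hat f_a(S_ax)$.

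For $\tau$ near 1 and all large $\Lambda$, the following hold on the closure of $\Omega$, for every $\Sigma$.

(i) If $i\in J_a$ and $\sigma\in\{\sigma^i,\sigma^i+I_i\}$, then $|f_a(D_\sigma v^{a,\sigma})|<1$, and $v^{a,\sigma}_j>0$ for $j\ne i$. For $\sigma$ not of this form, $|f_a(D_\sigma v^{a,\sigma})|>1$.

(ii) Each $v^{0,\sigma}$ is positive. The sum $e^TD_\sigma v^{0,\sigma}$ is greater than $d-\frac12$ for $\sigma=e$, and less than $d-\frac12$ otherwise.

Fix such a $\tau$, and define linear forms

$$h_i(p,r)=v_i^{a(i),\sigma^i},\qquad\ell(p)=e^T(I-B)^{-1}p .$$

The matrices $I-BD_\sigma$ for $\sigma=\sigma^i$ and $\sigma=\sigma^i+I_i$ have positive determinants and differ only in column $i$. By Cramer's rule, the two values of $v_i^{a(i),\sigma}$ have the same sign. Hence $(p,r)\in\Omega$ is rejected iff

$$h_i(p,r)<0\quad(1\le i\le d),\qquad\ell(p)>t. \tag{8}$$

By (7), $h_i\to p_i-\tau^{-2}r_{a(i)}$ and $\ell\to e^Tp$ as $\Lambda\to\infty$. So for large $\Lambda$, the functions $h_1,\dots,h_d$ and $r_a-\tau^2$, $a=1,2,3$, are affine coordinates for $(p,r_1,r_2,r_3)$. Their common zero has $p$-part $p^*\to e$. Moreover,

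$$\ell=\theta+\sum_i\lambda_ih_i+\sum_{a=1}^3\mu_a(r_a-\tau^2),$$

where $\theta=\ell(p^*)\to d$, $\lambda_i\to1$ and $\mu_a\to b\tau^{-2}$.

Fix one large $\Lambda$ for all $\Sigma$, such that $\lambda_i,\mu_a>0$, $p^*\in(\tau^{-2},\tau^2)^d$, $|\theta-d|<1$, and the entries of $B$ exceed $-1/16$. These conditions, with (i), (ii) and the positivity of the determinants, persist on the closure of a small open ball $U_\Sigma$ about the chosen $\pi$. Fix $W$ and $\gamma$ for all these balls and all $|t-d|<1$.

Since $r_a<\tau^2$ on $\Omega$, (8) forces $t<\theta$. Conversely, if $t<\theta$, a rejected point is obtained by making all $d+3$ coordinates slightly negative and taking $r_0=1$. Write $\theta=\theta_\Sigma(B)$. For $\pi\in U_\Sigma$ and $|t-d|<1$, we have shown that

$$M(\pi,t)\text{ is a K-matrix}\iff t\ge\theta_\Sigma(B). \tag{9}$$

*The thresholds are distinct.* Put $\kappa=\tau^2\Lambda$. The vector $p^*$ solves

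$$I_{i\cdot}(I-BD_{\sigma^i})^{-1}(p^*+\kappa\chi^{a(i)})=0\qquad(1\le i\le d).$$

The matrix of this system is $I$ at $B=0$. So $\theta_\Sigma$ is a rational function, regular at 0. With $\alpha_{ik}=\sigma^i_k\chi_k^{a(i)}$, expansion at 0 gives

$$p_i^*=-\kappa\sum_kB_{ik}\alpha_{ik}+\kappa\sum_{j,k}B_{ij}B_{jk}\,\sigma^i_j(\alpha_{jk}-\alpha_{ik})+O(\|B\|^3).$$

In $\theta_\Sigma=e^T(I-B)^{-1}p^*$, the coefficient of $B_{ik}$ is $-\kappa\alpha_{ik}$. These coefficients determine $\Sigma$ outside the diagonal blocks. For distinct $i,j,k$, the coefficient of $B_{ij}B_{jk}$ is

$$\kappa\,[\sigma^i_j(\alpha_{jk}-\alpha_{ik})-\alpha_{jk}].$$

If $i\ne j$ lie in one block, (G1) supplies a $k$ outside it with $\alpha_{jk}\ne\alpha_{ik}$. Hence $\sigma^i_j$ is determined too, and distinct $\Sigma$ give distinct functions $\theta_\Sigma$.

*The count.* Substitute $M(\pi,t)$ into a sign description, and let $R(\pi,t)$ be the product of the polynomials that do not become identically zero. Near a point where $R\ne0$, all signs are constant. By (9), therefore, $R(\pi,\theta_\Sigma(B))=0$ on $U_\Sigma$, and hence identically. As a polynomial in $t$, $R$ thus has at least $2^{d^2-d-1}$ distinct roots in the field of rational functions of $\pi$. Its degree is at most the weight, because $M(\pi,t)$ is affine. Finally, $d\ge n-24$ gives $d^2-d-1\ge n^2-49n$. □

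Every $q$ is feasible for the matrices in these two proofs. Theorems 5 and 6 therefore also hold for test sets and sign descriptions of Q-matrices.

## 5. Running time theorems

Let $M$ be rational, with encoding length $L$. Each vector of Theorem 1 can be checked by $2^n+1$ linear programs. So K-matrices can be recognized in time $2^{n^2+5n}L^{O(1)}$. For a matching conditional bound, we encode $v$ Boolean variables in a matrix of order close to $\sqrt v$. The encoding uses Chinese remainders, with moduli as in Gödel's $\beta$-function.

**Theorem 7.** *Fix positive integers $k,\Delta$ and a number $\delta>0$. Consider formulas in conjunctive normal form on $v$ variables, with at most $k$ literals per clause and each variable in at most $\Delta$ clauses. For large $v$, one can construct in time polynomial in $v$ a rational matrix of order at most $(1+\delta)\sqrt v$ for which every $q$ is feasible, and which is a K-matrix iff the formula is unsatisfiable.*

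**Proof.** Trivial formulas aside, assume that there is a clause, that no clause is empty, and that no clause repeats a variable. Choose a constant $m>2k\Delta$, and then $b$, with

$$\frac{m+5k}{\sqrt{m^2-2k\Delta m}}<1+\delta,\qquad b=\left\lceil\sqrt{\frac v{m^2-2k\Delta m}}\right\rceil .$$

Implied constants may depend on $k,\Delta,m$. The integers $P_l=1+l\,m!\,2^b$, $1\le l\le m$, are pairwise coprime. Their product $P$ is $2^{mb+O(1)}$.

Give each variable its own address $(a,i,l,t)$, with $1\le a,l\le m$ and $1\le i,t\le b$, so that variables in a common clause differ both in $a$ and in $l$. This can be done greedily. The neighbors of a variable exclude fewer than $2k\Delta m$ pairs $(a,l)$, which leaves at least $v$ addresses.

An array of integers $\xi_{ai}$ defines an assignment: the variable at $(a,i,l,t)$ receives the $t$th lowest binary digit of $\xi_{ai}\bmod P_l$. By the Chinese remainder theorem, every assignment arises from an array with $0\le\xi_{ai}<P$.

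Suppose that a clause has variables at $(a_j,i_j,l_j,t_j)$, $1\le j\le h$, and is falsified by the values $\epsilon_j$. Its *type* is the list of triples $(a_j,l_j,\epsilon_j)$. Number the $O(1)$ types. The *code* of the clause is the integer whose digits in base $b+1$, from the lowest, are its type number and $i_1,t_1,\dots,i_h,t_h$. Codes have at most $\lambda=O(\log b)$ binary digits.

*The bits.* We first describe linear conditions on 0–1 variables. A condition "if this bit is 1, then this equation holds" is written as two integer inequalities, using a large coefficient on the bit. There are four groups of bits.

1. Bits $\sigma_{ai}$, in $m$ blocks of size $b$.
2. A further $kb+O(1)$ spare bits.
3. The binary digits of numbers $R_1,\dots,R_k$, each of length $b+O(1)$ and able to hold any residue. With them go bits $u_{jt}$ and $o_j$, for $j\le k$ and $t\le b$. If $u_{jt}=1$, we require $o_j$ to equal digit $t$ of $R_j$. This takes $2kb$ inequalities.
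4. The bits of a table of codes, described next.

Let $c=\lceil(\Delta v)^{1/3}\rceil$. Fill a $c\times c\times c$ array with all the codes, allowing repetitions. Let $V_{ij}$ be the integer whose digits in base $2^\lambda$ are the entries $(i,j,1),\dots,(i,j,c)$. Take bit vectors $y,y',y''$ of length $c$, each required to have sum one, and $\lambda$-bit numbers $U,U_1,\dots,U_c$. Require

$$y_i=1\ \Rightarrow\ \sum_l2^{\lambda(l-1)}U_l=\sum_jV_{ij}y'_j,\qquad\quad y''_l=1\ \Rightarrow\ U=U_l .$$

The possible values of $U$ are exactly the codes. The table uses $O(c\lambda)=o(b)$ bits and inequalities.

*The modes.* There is one mode for each block $a$, which *reads* that block. There is one mode for each clause type, which reads the blocks $a_1,\dots,a_h$. In a given mode, require each block that is read to contain exactly one 1. Call its position $i$ in a block mode and $i_j$ in a type mode. These positions are linear functions of the bits.

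Let $Z$ be $-4P$ plus the binary number formed by the spare bits and the unread blocks. At most $k$ blocks are read. So the number of spare bits can be chosen to let $Z$ take every integer value in $[-4P,4P]$.

In a type mode require, for each $j\le h$, that exactly one $u_{jt}$ equals 1, say at $t=t_j$, that $o_j=\epsilon_j$, and that $R_j\le P_{l_j}-1$. Require also that $U$ is the integer with base $b+1$ digits given by this type and $i_1,t_1,\dots,i_h,t_h$. These are $O(1)$ linear conditions per mode. They say that a clause of this type has been selected, and that the indicated digits of the $R_j$ falsify it.

Put $\zeta=1/(8kP)$. The last conditions involve real numbers $\xi_{ai}$. In block modes and type modes, respectively, they are

$$\zeta\le\xi_{ai}-Z\le1-\zeta, \tag{10}$$

$$\Bigl|\sum_{j=1}^h\frac{\xi_{a_ji_j}-R_j}{P_{l_j}}-Z\Bigr|\le\frac1{2P}. \tag{11}$$

*The matrix.* Take $N=-I$, with one variable for each bit and each mode. Let $\tau=1+\omega P$, where $\omega>0$ is small. If $\sigma$ lists all the bits, the solutions are $x=D_\sigma p$. On $\Omega$ they satisfy $\|x-\sigma\|_\infty\le3\omega P$. Define

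$$\xi_{ai}=(p_{ai}-1)/\omega\in(-3P,3P).$$

Replace each integer inequality $\alpha^T\sigma\ge\beta$ by $\alpha^Tx\ge\beta-\frac12$. For small $\omega$ the two are equivalent. In (10) and (11), replace the number $\xi_{ai}$ read from block $a$ by $(\sum_{i'}x_{ai'}-1)/\omega$. This is exact when that block has a single 1. In $Z$ and the $R_j$, replace the bits by the corresponding entries of $x$. Their coefficients do not depend on $\omega$. So for small $\omega$, this changes the expressions in (10) and (11) by at most $\zeta/2$.

Impose each condition in its mode, those of groups 3 and 4 being unconditional, and apply Theorem 3. Suitable $\omega$, $W$ and $\gamma$ of polynomial length are obtained, in this order, from sums of absolute values of the coefficients. There are $(m+3k)b+o(b)$ variables and $2kb+o(b)$ inequalities. The order is thus $(m+5k)b+o(b)\le(1+\delta)\sqrt v$ for large $v$.

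*Case 1. The formula is unsatisfiable.* Take a point of $\Omega$. If some $\xi_{ai}$ is at distance at least $2\zeta$ from the integers, read it in a block mode with $Z=\lfloor\xi_{ai}\rfloor$. Set all $u_{jt}=0$ and select any table entry. Then (10) holds despite the error, and the solution is accepting.

Otherwise, round the array to the nearest integers. The resulting assignment falsifies a clause. Select that clause, and let the $R_j$ be the residues of the rounded numbers. For the rounded array, the sum in (11) is an integer, of absolute value at most $4P$ once $2^b\ge k$. Take this integer as $Z$. The total error is at most $2k\zeta+\zeta/2<1/(2P)$, so the solution is accepting. Thus no point is rejected.

*Case 2. The formula is satisfiable.* Encode a satisfying assignment by integers $0\le\xi_{ai}<P$. Put $p_{ai}=1+\omega\xi_{ai}$, and let all other coordinates be 1. This point lies in $\Omega$. No block mode accepts, because $\xi_{ai}-Z$ is an integer and the error is at most $\zeta/2$.

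Suppose that a type mode accepts. The exact expression inside the absolute value in (11) is a multiple of $1/P$, of size at most $1/(2P)+\zeta/2<1/P$. It is therefore zero. The moduli $P_{l_j}$ are pairwise coprime, so $R_j=\xi_{a_ji_j}\bmod P_{l_j}$ for every $j$. The assignment then falsifies the selected clause, a contradiction. Thus the point is rejected. □

The Strong Exponential Time Hypothesis, which originates in [9], states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $v$ variables cannot be decided in time $O(2^{(1-\varepsilon)v})$. We also use the sparsification lemma [10]. For every $k$ and $\delta>0$ there is a $C$ such that a $k$-CNF formula on $v$ variables can be written, in time $2^{\delta v}v^{O(1)}$, as a disjunction of at most $2^{\delta v}$ such formulas with at most $Cv$ clauses each.

**Theorem 8.** *Assume the Strong Exponential Time Hypothesis. For no $\varepsilon>0$ can rational K-matrices, or rational Q-matrices, be recognized in time $2^{(1-\varepsilon)n^2}L^{O(1)}$.*

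**Proof.** Suppose that there is such an algorithm, with $\varepsilon<1$. Choose $\delta>0$ with

$$2\delta+(1-\varepsilon)(1+\delta)^2<1-\varepsilon/2 .$$

Fix any $k$, and sparsify a given $k$-CNF formula. In each resulting formula, at most $\delta v$ variables occur in more than $\Delta=\lceil kC/\delta\rceil$ clauses. Try all values of those variables. This leaves at most $2^{2\delta v}$ formulas to which Theorem 7 applies, each still regarded as having $v$ variables. The supposed algorithm decides each in time $2^{(1-\varepsilon)(1+\delta)^2v}v^{O(1)}$. The total time is $O(2^{(1-\varepsilon/2)v})$ for every $k$, contrary to the hypothesis. □

An integer vector $q$ can be checked from the signs of at most $4^n$ minors of $(G\mid q)$, each of degree at most one in $q$. Under the same hypothesis, therefore, no algorithm can print a test set of integer vectors for each rational $M$ in time $2^{(1-\varepsilon)n^2}L^{O(1)}$, whether or not the vectors come from formulas.
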